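# One Path Suffices: A Short Proof of the Completeness and Cost-Optimality of GCS\*

Claude

*Autonomous unpublished manuscript*

**Abstract.** GCS\* is a best-first search algorithm, due to Chew Chia, Jiang, Graesdal, Kaelbling and Tedrake, for shortest paths in Graphs of Convex Sets (GCS). We derive its two guarantees from one short argument. The setting is the original one: a possibly infinite graph with finitely many successors per vertex, edge costs bounded below by a positive constant, and a nonnegative heuristic that is finite wherever the target is reachable. On a feasible problem, GCS\* with a conservative reachability or cost domination check returns a feasible path after finitely many iterations. With a conservative cost domination check and a pointwise admissible heuristic, that path is optimal. The proof finds a single path that enters the queue and is never extended. Its priority bounds every later pop, which gives termination, feasibility and optimality together.

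## 1 Introduction

A robot's plan often has a discrete part, such as a sequence of regions or contacts, and a continuous part, such as the motion within each. A Graph of Convex Sets (GCS) [7] models both. A plan is a *path* of vertices together with a *trajectory*, which selects a point from the convex set of each vertex visited.

Edge costs and constraints couple consecutive points, so the cheapest path to a vertex may be expensive or impossible to continue. GCS\* [2] therefore keeps several paths per vertex. It discards a candidate only if every point the candidate reaches is already reached (the ReachesNew check), or already reached at no greater cost (the ReachesCheaper check).

Chew Chia et al. [2] analyze this algorithm on feasible problems with finite branching and edge costs uniformly bounded away from zero. They prove that it is complete under a conservative version of either check. They also prove that it is cost-optimal under a conservative ReachesCheaper check with a pointwise admissible heuristic. The two results have separate proofs, which together use three lemmas and a corollary.

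In this paper, we prove both results at once, at their original strength. The key is the order of two quantifiers. The usual analysis of A\* shows that *at every iteration there is* a good path in the queue. We show that *there is* one good path that, once queued, is present *at every later iteration*. To find it, we fix any solution and take the path that gets furthest along it, among all paths ever queued. Extending that path would get further still, so it is never extended. Nothing of larger priority can then be popped, and the search must stop with an answer within that bound.

Secs. 3 and 4 give the definitions and statements, and Sec. 5 compares the proofs. Appendix A contains the full proof, which relies on no earlier result about search.

## 2 Related Work

We group earlier arguments by whether they follow the queue during the search or inspect its final state.

The first approach goes back to Hart, Nilsson and Raphael [6]. They show that, until A\* stops, some vertex of an optimal path is open with its optimal cost-to-come. Pearl [9] and Dechter and Pearl [4] develop this analysis, and Christen et al. [3] adapt it to heuristics that change during search. On a GCS, Natarajan et al. [8] argue by induction over expansions. Tang et al. [12] analyze a space-time search with domination checks by showing that pruning preserves a representative search node. The optimality proof for GCS\* [2, Lemma 3 and Corollary 1] is a pointwise version of the invariant of [6].

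The second approach appears in Bertsekas's treatment of label-correcting methods [1, Sec. 2.3] and in the A\* optimality certificates of Dold et al. [5]. Tang and Ma [11] use it for a branch-and-bound search on a GCS without domination checks, comparing the final state with an arbitrary feasible solution. These arguments concern a run that has stopped, so termination has to be established separately.

Our proof borrows from both. Choosing an extreme index along a reference solution comes from [6]. Making that choice over all paths *ever* queued comes from the completeness proof of Chew Chia et al. [2, Lemma 2], the closest precedent. There it serves to show, by contradiction, that some path to the target is queued. Counting the paths of bounded cost is classical [6, 9], and an arbitrary reference solution is used in [11]. Our contribution is to use the extreme path as a fixed bound on all later priorities. This makes separate arguments for termination and optimality unnecessary.

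## 3 Problem Formulation

We work in the setting of [2]. Let $G=(\mathcal V,\mathcal E)$ be a possibly infinite directed graph with source $s$ and target $t$. Each vertex $v$ carries a compact convex set $\mathcal X_v$. Each edge $e$ carries a closed convex constraint set $\mathcal X_e$ and a proper, closed, convex cost $c$ of its two endpoints. We regard every point as labelled by its vertex. The standing assumptions on the graph are:

- **(A1)** Every vertex has finitely many successors.
- **(A2)** There is a $\delta>0$ such that $c\ge\delta$ on every edge.

Assumption (A2) is the condition that costs be bounded away from zero, in the uniform sense used in [2, Lemma 1].

A *path* $\mathbf v=[\mathbf v_0,\dots,\mathbf v_n]$ starts at $\mathbf v_0=s$, follows edges of $G$, and may repeat vertices. Its last vertex is $\mathbf v_{\rm end}$. A *trajectory* on $\mathbf v$ is a sequence of points $\mathbf x_i\in\mathcal X_{\mathbf v_i}$ with $(\mathbf x_i,\mathbf x_{i+1})\in\mathcal X_{(\mathbf v_i,\mathbf v_{i+1})}$ for all $i<n$. Its cost is $\sum_{i<n}c(\mathbf x_i,\mathbf x_{i+1})$.

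A *solution* is a path ending at $t$ together with a trajectory of finite cost on it. The problem is to find a solution of least cost. On a fixed path the trajectories form a compact set and the cost is lower semicontinuous, so a path that carries a trajectory carries a cheapest one.

## 4 Approach

### 4.1 Graph Search Formulation

For a path $\mathbf p$ and a point $x\in\mathcal X_{\mathbf p_{\rm end}}$, let $\tilde g(\mathbf p,x)$ be the infimum of the costs of trajectories on $\mathbf p$ that end at $x$. Let $h^*(x)$ be the infimum of the costs of continuing from $x$ to $t$. An empty infimum is $\infty$. The search is guided by a heuristic $\tilde h$, about which we assume:

- **(A3)** $\tilde h\ge0$, and $\tilde h(x)<\infty$ whenever $h^*(x)<\infty$.

Every nonnegative real-valued heuristic satisfies (A3). Optimality needs one more condition.

**Definition 1** ([2])**.** The heuristic is *pointwise admissible* if $\tilde h(x)\le h^*(x)$ at every point $x$ of every vertex.

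The *priority* of a path is

$$
\tilde f(\mathbf p):=\inf_{x\in\mathcal X_{\mathbf p_{\rm end}}}\big(\tilde g(\mathbf p,x)+\tilde h(x)\big). \tag{1}
$$

**Algorithm 1** (GCS\* [2]). All sets $S[v]$ are initially empty, and ties are broken arbitrarily.

```
1  add [s] to S[s] and to Q
2  while Q is not empty:
3      pop a path p of least priority from Q
4      if p ends at t: return p
5      for each successor v of the last vertex of p:
6          if NotDominated([p, v], S[v]):
7              add [p, v] to S[v] and to Q
8  return Fail
```

The returned trajectory is a cheapest one on the returned path.

Given a run, we call a path *stored* if it is added to $S$ and $Q$ at any time. We call it *extended* if lines 5–7 are executed for it at any time. A popped path is returned if it ends at $t$, and is extended otherwise.

### 4.2 Domination Checks

Line 6 approximates one of two conditions on the candidate path $\mathbf p'$:

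- **ReachesNew:** some $x$ has $\tilde g(\mathbf p',x)<\infty$ and $\tilde g(\mathbf q,x)=\infty$ for all $\mathbf q\in S[\mathbf p'_{\rm end}]$.
- **ReachesCheaper:** some $x$ has $\tilde g(\mathbf p',x)<\tilde g(\mathbf q,x)$ for all $\mathbf q\in S[\mathbf p'_{\rm end}]$.

A check is *conservative* for a condition if it rejects a candidate only when that condition fails. It is free to accept any candidate, even an infeasible one. Exact checks are conservative, as are the polyhedral-containment checks of [2].

Negating the two conditions gives all that we need. If a conservative check rejects $\mathbf p'$ and $\tilde g(\mathbf p',x)<\infty$, then some stored path $\mathbf q$ with $\mathbf q_{\rm end}=\mathbf p'_{\rm end}$ satisfies

$$
\tilde g(\mathbf q,x)<\infty \qquad\text{(ReachesNew)}, \tag{2a}
$$

$$
\tilde g(\mathbf q,x)\le\tilde g(\mathbf p',x) \qquad\text{(ReachesCheaper)}. \tag{2b}
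$$

Since (2b) implies (2a), property (2a) holds under either check. The path $\mathbf q$ may depend on $x$, so domination by several paths jointly is covered.

### 4.3 Properties of the Algorithm

The following are Theorems 1 and 2 of [2], with their hypotheses written out. Both are proved in Appendix A.

**Theorem 1 (completeness).** *Assume (A1)–(A3), that a solution exists, and that the check is conservative for ReachesNew or for ReachesCheaper. Then GCS\* stops after finitely many iterations and returns a path to $t$ that carries a trajectory of finite cost.*

**Theorem 2 (cost-optimality).** *Assume (A1)–(A3), that a solution exists, that the check is conservative for ReachesCheaper, and that $\tilde h$ is pointwise admissible. Then GCS\* stops after finitely many iterations and returns a solution of least cost.*

**Inflated heuristics.** The same proof gives the bound for weighted search [10] that is asserted for GCS\* in [2].

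**Corollary 1.** *In Theorem 2, replace admissibility by $\tilde h\le\epsilon h^*$ for some $\epsilon\ge1$. Then GCS\* stops after finitely many iterations and returns a solution that costs at most $\epsilon$ times the optimum.*

**Other variants.** As in [2], the theorems concern feasible problems and conservative checks. We make no claim about the sampling-based checks or path-length limits that are also discussed there.

## 5 Comparison

Table 1 shows what becomes of each step of the original proof.

**Table 1.** The intermediate results of [2, Appendix A] and their counterparts here.

| Step in [2] | Content | In Appendix A |
|---|---|---|
| Lemma 1 | Every queued path is eventually popped, unless the search returns first | Only its count of short paths is kept |
| Lemma 2 | A path to $t$ is eventually queued (first extremal argument) | Only its extremal choice is kept |
| Lemma 3 | At every iteration, a queued path reaches a point of an optimal trajectory optimally (second extremal argument) | Not needed |
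| Corollary 1 | At every iteration, some queued priority is at most the optimal cost | Replaced by one substitution in (4) |

The saving has two sources. First, the invariant used since [6] has a witness that changes over time, and it bounds that witness's priority by the optimal cost. This bound can fail under ReachesNew or an inadmissible heuristic, so Theorem 1 needs another argument. A fixed witness needs only a finite priority, and it serves both theorems.

Second, the reference solution is arbitrary. The proof therefore needs neither the optimal cost-to-come nor the optimal substructure of trajectories. It also does not presuppose that an optimal solution exists, since that follows from Theorem 2.

## 6 Conclusion

On a feasible problem satisfying (A1)–(A3), a conservative domination check leaves one path of finite priority that GCS\* stores and never extends. Finiteness of that priority gives completeness. Under cost domination and a pointwise admissible heuristic, the path can be chosen with priority at most the cost of any given solution, which gives optimality. Convexity is not used in the argument. Its role in GCS\* is to make the priorities and checks computable.

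## Appendix A. Proofs of Algorithmic Properties

Fix a run of GCS\*, finite or infinite, and any solution $(\mathbf v,\mathbf x)$. Let $n$ be the solution's number of edges, and let $C_i$ be the cost of its first $i$ edges. Say that a path $\mathbf p$ *matches* the index $i\in\{0,\dots,n\}$ if $\mathbf p_{\rm end}=\mathbf v_i$ and

$$
\tilde g(\mathbf p,\mathbf x_i)<\infty\ \ \text{(for Theorem 1)},\qquad\quad
\tilde g(\mathbf p,\mathbf x_i)\le C_i\ \ \text{(for Theorem 2)}. \tag{3}
$$

The next two steps are the same under either reading.

**A path that is never extended.** The stored path $[s]$ matches $0$. Let $i$ be the largest index matched by a stored path, and let $\mathbf p$ be such a path. Suppose $\mathbf p$ were extended. Then $\mathbf v_i\ne t$, so $i<n$, and line 6 tests $\mathbf p'=[\mathbf p,\mathbf v_{i+1}]$. Appending $\mathbf x_{i+1}$ to the trajectories on $\mathbf p$ that end at $\mathbf x_i$ gives

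$$
\tilde g(\mathbf p',\mathbf x_{i+1})\le\tilde g(\mathbf p,\mathbf x_i)+c(\mathbf x_i,\mathbf x_{i+1}),
$$

so $\mathbf p'$ matches $i+1$. If $\mathbf p'$ is accepted, it is stored. If it is rejected, then (2a) or (2b) respectively, at $x=\mathbf x_{i+1}$, gives a stored path that matches $i+1$. Both cases contradict the choice of $i$.

**The bound on later pops.** Once stored, $\mathbf p$ can therefore leave $Q$ only by being returned. So the run cannot reach `Fail`, and every path $\mathbf q$ popped from then on satisfies

$$
\tilde f(\mathbf q)\ \le\ \tilde f(\mathbf p)\ \le\ \tilde g(\mathbf p,\mathbf x_i)+\tilde h(\mathbf x_i)\ =:\ B. \tag{4}
$$

Here $B<\infty$ by (3) and (A3), because $h^*(\mathbf x_i)\le C_n-C_i$. By (A2) and $\tilde h\ge0$, each such $\mathbf q$ has at most $B/\delta$ edges, and by (A1) only finitely many paths are that short. No path is popped twice, by induction on its length: $[s]$ is queued once, and any other path is queued at most once per pop of its parent. Hence the run stops after finitely many iterations, and it returns a path $\mathbf q$ to $t$ that satisfies (4). Since $\tilde h\ge0$, the cheapest trajectory on $\mathbf q$ costs at most $\tilde f(\mathbf q)\le B$.

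**Completeness.** Since $B<\infty$, this proves Theorem 1. ∎

**Cost-optimality.** Under the hypotheses of Theorem 2, (3) and admissibility give

$$
B\le C_i+(C_n-C_i)=C_n .
$$

The run was fixed and the solution was arbitrary, so no solution is cheaper than the returned one. This proves Theorem 2. If instead $\tilde h\le\epsilon h^*$, the same substitution gives $B\le C_i+\epsilon(C_n-C_i)\le\epsilon C_n$, which proves Corollary 1. ∎
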